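# ALTERNATION CAN DESTABILIZE A THREE-FACTOR ADAPTER: LOWER BOUNDS FOR CONSTANT-STEP FEDMOPA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedMOPA trains a preference-conditioned adapter $\mathbf B\mathbf W(\alpha)\mathbf A$ by drawing one preference $\alpha$ per round and updating the three factors in turn. Alternation makes aggregation exact, but we show that it can also destabilize training. We consider plain gradient steps with a constant learning rate $\eta$ on rank-one adapters. Training starts with $\mathbf B=0$ and the other two factors of squared norm $\Theta(Y)$, where $Y$ is a sufficiently large constant. On a fixed two-client problem with convex DPO losses and exact gradients, the method becomes unstable after $\Theta(1/(Y\eta^2))$ rounds. For $\eta=\sqrt{\kappa/T}$, with probability tending to one, the average squared gradient over $T$ rounds is $O(1/\sqrt T)$ when $\kappa Y$ is small and $\Omega(\sqrt T)$ when $\kappa Y$ is large. On the same problem, naive factor averaging with one local step achieves $O(1/\sqrt T)$ for every fixed $\kappa$. For each large $T$ and $1\le D\le\sqrt T$, we also construct a convex problem with initial gap $O(D)$ on which the best constant learning rate in $(0,1]$ gives $\Theta(D/\sqrt T)$. Rescaling the factors at the server improves this to $O(\sqrt{D/T})$ on that problem.

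## 1 INTRODUCTION

Preference-conditioned adapters let one language model serve many trade-offs between objectives (Lin et al., 2025). FedMOPA (Anonymous) trains such an adapter, called TriLoRA, when each objective belongs to a different client. Averaging three factors separately does not average their product. FedMOPA therefore trains and aggregates one factor at a time, using the same sampled preference in all three phases.

That paper credits alternation with stable convergence and states an $O(1/\sqrt T)$ rate. With one local step and constant smoothness and gradient bounds, its bound has order $D/\sqrt T$ for an initial gap $D\ge1$. The usual bound for smooth stochastic gradient descent (SGD) is $\sqrt{D/T}$ (Ghadimi & Lan, 2013). We ask: *can the guarantee for FedMOPA be improved to the usual one, or does alternation itself impose a limit?*

A convincing lower bound faces three challenges:

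- **Challenge 1: Isolating the Cause.** Client drift and heavy-tailed noise can spoil many methods. The example should need neither.
- **Challenge 2: Tracking a Second-Order Effect.** Alternating and simultaneous updates agree to first order in $\eta$. Their difference must be followed for about $\eta^{-2}$ rounds, into a regime where small-step expansions fail.
- **Challenge 3: Allowing for Tuning.** Failure at one learning rate does not limit the tuned method.

Our argument has three components. **(i) A Drift in Factor Norms.** Reusing the preference shrinks the first factor and enlarges the other two, which raises the effective learning rate of the first. **(ii) A Potential Function.** This growth reinforces itself, and a potential shows that the effective rate reaches a constant however small $\eta$ is. **(iii) Layers at Many Scales.** Weighted copies of the example make every learning rate either slow or unstable.

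For constant-step gradient training of rank-one adapters, initialized as in Assumption 2, our contributions are:

- We give a fixed instance on which the average squared gradient grows at least like $\sqrt T$ when $\eta^2T$ is a large enough constant (Theorem 1). This holds for any fixed number of local steps. With one local step, it refutes the stated guarantee at the learning rate chosen in its proof.
- We show that the time to instability is tight up to constants. On this instance, the rate $O(1/\sqrt T)$ returns if one freezes the third factor, takes one simultaneous local step, or rescales the factors (Theorem 2).
- We show that no constant learning rate in $(0,1]$ improves on the order $D/\sqrt T$ in the worst case, for $1\le D\le\sqrt T$ (Theorem 3).

## 2 PRELIMINARIES

### 2.1 DIRECT PREFERENCE OPTIMIZATION (DPO)

Consider a prompt with two responses, policy logits $\pm t$, a uniform reference policy and $\beta=1$. If the first response wins with probability $(1+m)/2$, the DPO loss (Rafailov et al., 2023) is
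$$\tfrac{1+m}2\log(1+e^{-2t})+\tfrac{1-m}2\log(1+e^{2t})=\log(2\cosh t)-mt .$$

### 2.2 FEDMOPA

We use two clients with losses $\mathcal L_1,\mathcal L_2$, draw $\alpha$ uniformly from the simplex, and write $\mathcal L_\alpha=\alpha_1\mathcal L_1+\alpha_2\mathcal L_2$. The adapter has rank one, unit scaling, zero base weights and a linear conditioner without bias:
$$\theta(\alpha)=b\,\langle\varphi,\alpha\rangle\,a,\qquad \Theta=(b,\varphi,a)\in\mathbb R^3\times\mathbb R^2\times\mathbb R .$$
The training objective is $F(\Theta)=\mathbb E_\alpha\mathcal L_\alpha(\theta(\alpha))$, with infimum $F^*$.

**Algorithm 1** One round of FedMOPA

1. The server draws $\alpha$.
2. For each of $b,\varphi,a$, in this order:
   - Client $i$ takes $I$ gradient steps of size $\eta$ on $\mathcal L_i(\theta(\alpha))$ in that factor.
   - The server averages the results with weights $\alpha_i$.

Let $\Theta_t$ be the state after $t$ rounds. We measure
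$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F(\Theta_t)\|^2,\qquad \mathcal E_T=\frac1T\sum_{t=0}^{T-1}\big(F(\Theta_t)-F^*\big).$$
The FedMOPA paper counts local steps rather than rounds, which changes $T$ by the factor $3I$.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

The instance has three prompts:
$$\mathcal L_i(\theta)=\sum_{j=1}^3\rho_j\big[\log(2\cosh\theta_j)-m_{ij}\theta_j\big],\tag{1}$$
$$\rho=(1,1,\varepsilon^2),\qquad m_1=(\varepsilon,\sqrt3\varepsilon,1),\qquad m_2=(\varepsilon,-\sqrt3\varepsilon,-1).$$
Here $\varepsilon\le1/4$ is a small absolute constant, fixed in Lemma 2. The clients agree on the first prompt and disagree on the second. A rank-one adapter cannot fit both patterns, so sampling $\alpha$ produces noise even at an optimum. The third prompt prevents large local steps from cancelling each other.

### 3.2 FRAMEWORK

Write
$$x=\|b\|^2,\quad y=\|\varphi\|^2,\quad z=a^2,\quad U=y-x,\quad \lambda=\eta yz .$$
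For $\varphi\ne0$, put $u=\varphi/\|\varphi\|$, $w=\langle u,\alpha\rangle$ and $v=a\|\varphi\|b$. Then $\theta(\alpha)=wv$ and $F=f(v,u):=\mathbb E\,\mathcal L_\alpha(wv)$. With $e=\nabla_vf$, we have $\|\nabla_bF\|^2=yz\|e\|^2$. The first phase trains $v$ with effective learning rate $\lambda$.

Let $g=\nabla\mathcal L_\alpha$ and $h(\theta)=\langle\theta,g(\theta)\rangle$. Let $H$ be the Hessian of (1), which is the same for both clients. Define
$$\Pi(v,u)=\mathbb E\Big[w^2\big(I^2\|g\|^2+I(I+1)\langle\theta,Hg\rangle\big)\Big],\qquad\text{evaluated at }\theta=wv .$$
A prime denotes the value after one round, and $\Delta$ denotes the change. Expectations of one-round quantities are conditional on the current state. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $I$.

**Lemma 1** (One Round). *Let $\theta^+=b'\langle\varphi,\alpha\rangle a$. Uniformly in the state and in $\eta$,*
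$$\Delta y=-2\eta I\,h(\theta^+)+O(\eta^2x'z),\qquad \Delta(z-y)=O\big(\eta^2x'(y'+z)\big),$$
$$\Delta U=O\big(\eta^2z(y+x')\big),\qquad \mathbb E\,\Delta U=\eta\lambda\,\Pi+O\big(\eta\lambda^2+\eta^2z\,\mathbb Ex'\big).$$

**Lemma 2** (Positive Drift). *For a sufficiently small absolute constant $\varepsilon$, there is $\pi_0>0$ such that $\Pi\ge\pi_0-C\|e\|^2$ for all $v$ and all unit $u$.*

Informally, while $v$ is well trained and $y\approx z\approx U$, these lemmas give $dU/dt\approx\Pi\eta^2U^2$. This equation blows up at a time of order $1/(\eta^2U_0)$. With $z$ frozen it is linear and has no finite blow-up time, which explains the role of the third factor. The proofs treat the discrete process directly.

## 4 CONVERGENCE ANALYSIS

**Assumption 1.** *As functions of the weights, the client losses are convex, nonnegative and $L$-smooth. Their gradients have norm at most $G$, their initial values are at most $D$, and clients compute exact gradients.*

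Instance (1) satisfies this with $L=1$, $G=4$ and $D=3$. Assumption 1 implies Assumptions 1–3 of the FedMOPA paper, read as conditions on the weights. Reading them globally in the factors would exclude every nonconstant objective. Indeed, $(b,\varphi,a)\mapsto(b/t^2,t\varphi,ta)$ multiplies the $b$-gradient by $t^2$, while the parameters grow only like $t$.

**Assumption 2.** *Each adapter starts with $b=0$, $\|\varphi\|^2=Y$ and $Y\le a^2\le2Y$, where $Y\ge Y_0$.*

For every $I\ge1$ there are positive constants $Y_0,K_1,K_2,\delta$ for which the following three theorems hold.

**Theorem 1** (Instability). *Run FedMOPA on (1) under Assumption 2, and let $N=\lceil K_2/(Y\eta^2)\rceil$. For fixed $Y$, with probability tending to one as $\eta\to0$,*
$$\sum_{t=0}^N\big(F(\Theta_t)-F^*\big)\ge\delta N,\qquad \sum_{t=0}^N\|\nabla F(\Theta_t)\|^2\ge\frac{\delta N}{\eta}.$$
*In particular, let $\eta=\sqrt{\kappa/T}$ with fixed $\kappa\ge2K_2/Y$. With probability tending to one as $T\to\infty$,*
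$$\mathcal E_T\ge\frac{\delta K_2}{\kappa Y},\qquad \mathcal G_T\ge\frac{\delta K_2}{\kappa^{3/2}Y}\sqrt T .$$

For $I=1$, the proof in the FedMOPA paper takes $\eta=\sqrt{2D/(LMG^2T)}$ with a constant $M>1/2$. None of $L,G,D$ depends on $Y$. Theorem 1 therefore contradicts the claimed rate for every sufficiently large fixed $Y$.

**Theorem 2** (Tightness and Repairs). *Consider (1) under Assumption 2, with $\eta^2T\le\kappa$, and one of the following methods:*

- *(a) FedMOPA, with $\kappa=K_1/Y$.*
- *(b) FedMOPA with $a$ frozen, with any fixed $\kappa$.*
- *(c) One simultaneous local step on all three factors followed by factorwise $\alpha$-weighted averaging, with any fixed $\kappa$.*
- *(d) Rescaled FedMOPA: after each round, the server restores $\|\varphi\|$ and $|a|$ to their initial values and rescales $b$ to keep the model unchanged.*

*There is $C'=C'(I,Y,\kappa)$ such that, for $\eta\le1/C'$, with probability at least $1-T\exp(-1/(C'\eta))$,*
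$$\mathcal G_T\le C'\Big(\frac1{\eta T}+\eta\Big).$$
*In case (d), no bound on $\eta^2T$ is needed and $C'$ does not depend on $\kappa$.*

Method (c) is the naive averaging that alternation was meant to replace. Method (d) keeps aggregation exact and needs no additional phase.

**Theorem 3** (Every Constant Learning Rate). *For all sufficiently large $T$ and all $1\le D\le\sqrt T$, there is a two-client instance with finitely many layers, each carrying a rank-one adapter. It satisfies Assumption 1 with constants $(1,C,CD)$ and Assumption 2 with $Y=Y_0$. Each statement below holds with probability $1-o(1)$ as $T\to\infty$, uniformly in $D$ and $\eta$.*

1. *For any given $\eta\in(0,1]$, FedMOPA has $\mathcal G_T\ge cD/\sqrt T$.*
2. *For $\eta=\sqrt{K_1/(Y_0T)}$, FedMOPA has $\mathcal G_T\le CD/\sqrt T$.*
3. *For $\eta=\sqrt{D/T}$, rescaled FedMOPA has $\mathcal G_T\le C\sqrt{D/T}$.*

Thus a better analysis cannot remove the linear dependence on $D$. At $D=\sqrt T$, tuned FedMOPA has $\mathcal G_T=\Omega(1)$, while its rescaled version has $\mathcal G_T=O(T^{-1/4})$.

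## 5 RELATED WORK

The adapter $\mathbf B\mathbf W(\alpha)\mathbf A$ appears in PARM (Lin et al., 2025). Alternating two factors for exact aggregation appears in RoLoRA (Chen et al., 2025). With $I=1$, FedMOPA is a case of the block stochastic gradient method of Xu & Yin (2015). They identify the bias caused by reusing a sample across blocks, and they control it by assuming Lipschitz block gradients and iterates bounded in mean square. Our example shows what this bias can do without those assumptions.

For two-factor LoRA with smoothness only in the weights, Mu & Klabjan (2026) prove convergence of gradient descent with controlled steps. The preprint arXiv:2612.06649 obtains an $O(T^{-1/2})$ high-probability rate for SGD under an additional condition. The closest negative result is that of Wang et al. (2026), who construct a finite-variance oracle for which LoRA-SGD has infinite expected gradient norm. Our failure uses bounded noise and occurs with probability tending to one. It also disappears under simultaneous updates on the same instance.

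Gradient flow conserves differences of squared factor norms (Du et al., 2018). Ziyin et al. (2024) show that the noise of simultaneous SGD moves such quantities toward an equilibrium. We take from them the idea of tracking the second-order drift of a conserved quantity. Rosca et al. (2021) compare the second-order drifts of alternating and simultaneous updates in games. Rescaling factors while preserving their product is also an existing idea (e.g., Castin et al., 2026). To our knowledge, the instability after $\Theta(\eta^{-2})$ rounds and the resulting lower bounds are new.

## 6 CONCLUSION

Alternating three factors on one sampled preference can raise the effective learning rate until training fails. On our instances this forces $\eta=O(1/\sqrt T)$ with a constant that depends on the initialization, and it costs a factor $\sqrt D$ even after tuning. The results are worst-case statements about constant-step gradient training of rank-one adapters. They do not cover decaying schedules or AdamW, which the FedMOPA experiments use.

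## REFERENCES

Anonymous. FedMOPA: Federated multi-objective preference alignment for large language models. Manuscript under review.

V. Castin, K. Nadjahi, P. Ablin, and G. Peyré. Balanced LoRA: Removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.

S. Chen et al. Robust federated finetuning of LLMs via alternating optimization of LoRA. arXiv:2502.01755, 2025.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

High-probability generalization analysis of LoRA training by SGD. arXiv:2612.06649, 2026.

B. Lin, W. Jiang, Y. Xu, H. Chen, and Y.-C. Chen. PARM: Multi-objective test-time alignment via preference-aware autoregressive reward model. In *ICML*, 2025.

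S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. In *ICML*, 2026.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

M. Rosca, Y. Wu, B. Dherin, and D. Barrett. Discretization drift in two-player games. In *ICML*, 2021.

R. Wang, C. Liu, and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

Y. Xu and W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 2015.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. In *NeurIPS*, 2024.

## A APPENDIX

We use the following consequences of (1):

- $|\partial_j\mathcal L_i|\le2$ and $\theta_j\partial_j\mathcal L_i\ge-1$, so $h\ge-3$.
- Both $\nabla\mathcal L_i$ and $h_i(\theta)=\langle\theta,\nabla\mathcal L_i(\theta)\rangle$ have bounded first and second derivatives.
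- The vector $H\theta$ is bounded.

### A.1 PROOF OF LEMMA 1

For a positive semidefinite matrix $P$, let $\theta_{i,0}=\theta$ and $\theta_{i,l+1}=\theta_{i,l}-P\nabla\mathcal L_i(\theta_{i,l})$. Set
$$S(\theta,P)=\sum_i\alpha_i\sum_{l=0}^{I-1}\nabla\mathcal L_i(\theta_{i,l}).$$
The displacement $d=\theta_{i,l}-\theta$ is $O(\|P\|)$ and equals $-lP\nabla\mathcal L_i(\theta)+O(\|P\|^2)$. Moreover,
$$\langle\theta,\nabla\mathcal L_i(\theta+d)\rangle=h_i(\theta+d)-\langle d,\nabla\mathcal L_i(\theta+d)\rangle .$$
The right side equals $h_i(\theta)+O(\|d\|)$. It also equals $h_i(\theta)+\langle H\theta,d\rangle+O(\|d\|^2)$. Hence, uniformly in $\theta$,
$$\|S\|\le C,\qquad S=Ig+O(\|P\|),\qquad\langle\theta,S\rangle=Ih(\theta)+O(\|P\|),\tag2$$
$$\langle\theta,S(\theta,\mu\,\mathrm{Id})\rangle=Ih(\theta)-\tfrac{I(I-1)}2\mu\langle\theta,Hg\rangle+O(\mu^2).\tag3$$

Let $\theta=\theta(\alpha)$, $\mu=\eta z\langle\varphi,\alpha\rangle^2=\lambda w^2$ and $\theta^{++}=b'\langle\varphi',\alpha\rangle a$. The three phases are exactly
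$$\begin{aligned}
b'&=b-\eta a\langle\varphi,\alpha\rangle S_1,&S_1&=S(\theta,\mu\,\mathrm{Id}),\\
\varphi'&=\varphi-\eta a\langle b',S_2\rangle\alpha,&S_2&=S(\theta^+,\eta z\|\alpha\|^2b'b'^\top),\\
a'&=a-\eta\langle\varphi',\alpha\rangle\langle b',S_3\rangle,&S_3&=S(\theta^{++},\eta\langle\varphi',\alpha\rangle^2b'b'^\top).
\end{aligned}\tag4$$
Thus $\theta^+=\theta-\mu S_1$ and $\theta^{++}=\theta^++O(\eta x'z)$. Taking squared norms and using (2),
$$\begin{aligned}
\Delta x&=-2\eta\langle\theta,S_1\rangle+\eta\mu\|S_1\|^2,\\
\Delta y&=-2\eta Ih(\theta^+)+O(\eta^2x'z),\\
\Delta z&=-2\eta Ih(\theta^{++})+O(\eta^2x'y').
\end{aligned}$$
The first three claims follow because $h$ is Lipschitz. For the last, combine (2) and (3) with
$$h(\theta^+)=h(\theta)-\mu I\big(\|g\|^2+\langle\theta,Hg\rangle\big)+O(\mu^2).$$
This gives
$$\Delta U=\eta\mu\big(I^2\|g\|^2+I(I+1)\langle\theta,Hg\rangle\big)+O(\eta\mu^2+\eta^2x'z),$$
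and we take expectations. □

### A.2 TWO AUXILIARY LEMMAS

Let $\xi=\alpha_1-\alpha_2$, which is uniform on $[-1,1]$. Then $m(\alpha):=\sum_i\alpha_im_i=(\varepsilon,\sqrt3\varepsilon\xi,\xi)$. Define the event
$$\mathcal M=\{|\xi|\le1/2,\ |w|\ge1/20\}.$$
The function $w$ is affine in $\alpha_1$, satisfies $|w|\le1$, and has magnitude at least $1/\sqrt2$ at an endpoint. If $|w|<1/20$ somewhere, its slope exceeds $0.65$ in magnitude. So $\Pr(|w|<1/20)\le1/4$, and $\Pr(\mathcal M)\ge1/4$. On $\mathcal M$, every coordinate of $m(\alpha)$ has magnitude at most $1/2$.

**Lemma 3.** *Fix $0<\varepsilon\le1/4$. Then $c\|v\|\le f(v,u)\le C(1+\|v\|)$, and $f(\cdot,u)$ has a unique minimizer $v^*(u)$, which is Lipschitz in $u$. For each $d_0>0$ there is $c(d_0)>0$ such that, whenever $d:=\|v-v^*(u)\|\ge d_0$,*
$$f(v,u)-F^*\ge c(d_0)\,d,\qquad\|e\|\ge c(d_0).$$

*Proof.* For the lower bound on $f$, use $\log(2\cosh t)-mt\ge(1-|m|)|t|$ and the event $\mathcal M$. The upper bound holds because the losses are Lipschitz. The Hessian $\mathbb E[w^2H]$ is positive definite, so $v^*$ is unique. By the implicit function theorem it is smooth on the unit circle.

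By compactness, $f(v,u)-f(v^*(u),u)$ has a positive minimum over $\{d=d_0\}$. Convexity along rays gives $f(v,u)-f(v^*(u),u)\ge c(d_0)d$ for $d\ge d_0$. The left side is at most $f(v,u)-F^*$, and by convexity it is at most $\|e\|d$. □

**Lemma 4.** *There is $c_0>0$ such that $\Pr(\|wS_1\|\ge c_0)\ge c_0$ for all $v$, $u$ and $\lambda$.*

*Proof.* In the first phase, client 1 always increases $\theta_3$ and client 2 always decreases it. So the third coordinate of $S_1$ is $\varepsilon^2(\alpha_2s_2-\alpha_1s_1)$, where, with $\theta_3=wv_3$,
$$1-\tanh\theta_3\le s_1\le I(1-\tanh\theta_3),\qquad1+\tanh\theta_3\le s_2\le I(1+\tanh\theta_3).$$
Choose $R$ with $I(1-\tanh(R/20))\le1/8$.

Suppose $|v_3|\ge R$. On $\mathcal M$, both $\alpha_i$ are at least $1/4$, one $s_i$ is at least $1$, and the other is at most $1/8$. Hence $\|wS_1\|\ge\varepsilon^2/160$.

Suppose $|v_3|<R$. Both $s_i$ lie in $[1-\tanh R,\,2I]$. Pick $i$ with $|u_i|\ge1/\sqrt2$. When $\alpha_i$ is within a small constant of $1$, we have $|w|\ge1/2$ and $|\alpha_2s_2-\alpha_1s_1|\ge(1-\tanh R)/2$. □

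### A.3 PROOF OF LEMMA 2

First take $v=v^*(u)$. The implied constants in this computation are absolute and independent of $\varepsilon$.

The vector $\zeta=(1,\sqrt3\xi)$ satisfies $\mathbb E\zeta\zeta^\top=\mathrm{Id}$ and $\|\zeta\|\le2$. Write $w=\sigma\hat w$, where $\hat w=\langle n,\zeta\rangle$, $n=(\cos\vartheta,\sin\vartheta)$ and $\sigma^2=\mathbb Ew^2\ge1/6$. Let $n_\perp=(-\sin\vartheta,\cos\vartheta)$ and $\hat w_\perp=\langle n_\perp,\zeta\rangle$.

For $j=1,2$, optimality says $\psi(\sigma v_j)=\varepsilon n_j$, where $\psi(t)=\mathbb E[\hat w\tanh(t\hat w)]$. This function is increasing, and $|\psi(t)-t|\le\frac43|t|^3$. So $\sigma v_j=\varepsilon n_j+O(\varepsilon^3)$, and
$$(\theta_1,\theta_2)=\varepsilon\hat w\,n+O(\varepsilon^3),\qquad(g_1,g_2)=-\varepsilon\hat w_\perp n_\perp+O(\varepsilon^3).$$
The coordinate $v_3^*(u)$ does not depend on $\varepsilon$ and is bounded in $u$. Also $g_3=O(\varepsilon^2)$, and the diagonal matrix $H$ equals $\mathrm{diag}(1,1,0)+O(\varepsilon^2)$. Since $n\perp n_\perp$,
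$$\|g\|^2=\varepsilon^2\hat w_\perp^2+O(\varepsilon^4),\qquad\langle\theta,Hg\rangle=O(\varepsilon^4).$$
Next, $\hat w\hat w_\perp=\frac12(3\xi^2-1)\sin2\vartheta+\sqrt3\,\xi\cos2\vartheta$, so
$$\mathbb E[\hat w^2\hat w_\perp^2]=\tfrac15\sin^22\vartheta+\cos^22\vartheta\ge\tfrac15 .$$
Hence $\Pi(v^*(u),u)\ge I^2\sigma^2(\varepsilon^2/5-O(\varepsilon^4))$. Fix $\varepsilon$ so that this is at least $\varepsilon^2/60=:2\pi_0$.

By continuity and compactness, $\Pi\ge\pi_0$ within some fixed distance $d_0$ of $v^*(u)$. Elsewhere $\Pi$ is bounded, and $\|e\|\ge c(d_0)$ by Lemma 3. This proves the claim. □

### A.4 PROOF OF THEOREM 1

Throughout, $Y_0$ is large and $\eta$ is small in terms of $Y$. The constants in the estimates do not change when $Y_0$ is increased. Consider the conditions

- **(R1)** $U\ge Y/2$.
- **(R2)** $-1\le z-y\le Y+1$.
- **(R3)** $|p_j|\le1$ for all $j$, where $p=\sqrt y\,b$.
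- **(R4)** $y\le\bar y:=(32I\eta)^{-2/3}$.

They hold initially. Let $\tau$ be the smaller of $N$ and the first time one of them fails.

**Step 1: estimates for $t<\tau$.** The conditions give $x\le3/y$, $U\le y\le2U$ and $y/2\le z\le4y$. A local step moves $b_j$ by at most $4\eta y$. So during the first phase $\sqrt y\,b_j$ moves by at most $4I\eta y^{3/2}\le1/8$, and $x'\le4/y$.

By (4), $\|\Delta\varphi\|+|\Delta a|\le C\eta$. Therefore
$$v'=v-\lambda wS_1+O(\eta),\qquad u'=u+O(\eta),\qquad F,F'\le C\sqrt y .\tag5$$
Lemma 1 gives
$$\Delta y\le C\eta,\quad|\Delta(z-y)|\le C\eta^2,\quad|\Delta U|\le C\eta^2y^2,\quad\mathbb E\Delta U=\eta\lambda\Pi+O(\eta\lambda^2+\eta^2).\tag6$$

The last two phases change the weights by $O(\eta)$ at every preference. Hence $F'=f(v-\lambda wS_1,u)+O(\eta)$. The function $f$ is Lipschitz and $1$-smooth in $v$, and $\mathbb E[wS_1]=Ie+O(\lambda)$ by (2). Thus
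$$|\Delta F|\le C\lambda,\qquad\mathbb E\Delta F\le-I\lambda\|e\|^2+C(\lambda^2+\eta).\tag7$$

**Step 2: the potential.** For a constant $\gamma>0$, let
$$\Psi=\frac1U+\frac{\gamma\eta F}{U^2}.$$
By (6) and (R4), $|\Delta U|/U=o(1)$, so $U$ is positive up to and including time $\tau$. Also $(\Delta U)^2/U^3\le C\eta^4y=O(\eta^3)$ and $\eta F'|\Delta U|/U^3=O(\eta^3)$. Consequently
$$\Delta\Psi=\frac{-\Delta U+\gamma\eta\,\Delta F}{U^2}+O(\eta^3).$$
Apply Lemma 2, (6), (7) and $\eta/\lambda\le8/Y^2$:
$$\mathbb E\Delta\Psi\le\frac{\eta\lambda}{U^2}\Big[-\pi_0+(C-\gamma I)\|e\|^2+C(1+\gamma)(\lambda+Y^{-2})\Big]+O(\eta^3).$$
Fix $\gamma$ so that the coefficient of $\|e\|^2$ is nonpositive. Then fix $\lambda_0>0$ small and $Y_0$ large, so that the bracket is at most $-\pi_0/2$ whenever $\lambda\le\lambda_0$.

Call a round $t<\tau$ *hot* if $\lambda_t>\lambda_0$. Since $\eta^2/2\le\eta\lambda/U^2\le16\eta^2$, there are constants $c_1,C_1$ such that
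$$|\Delta\Psi|\le C_1\eta^2\ \text{ for all }t<\tau,\qquad\mathbb E\Delta\Psi\le-c_1\eta^2\ \text{ if }t<\tau\text{ is not hot}.\tag8$$
Set $K_2=4/c_1$, and require $Y_0\ge K_2$.

The martingale $Z_t=\sum_{s<t\wedge\tau}(\Delta\Psi_s-\mathbb E_s\Delta\Psi_s)$ satisfies $\mathbb EZ_N^2\le C_1^2N\eta^4=O(\eta^2)$. By Doob's inequality, $\max_t|Z_t|\le\sqrt\eta$ with probability $1-O(\eta)$. Call this event $\mathcal Z$.

**Step 3: (R1)–(R3) hold at time $\tau$ with probability tending to one.**

*Condition (R1).* We have $\Psi_0=1/Y+O(\eta)$. In a hot round, $U\ge c\eta^{-1/2}$, so $\Psi=O(\sqrt\eta)$. Apply (8) from the last hot round, or from time $0$ if there is none. On $\mathcal Z$ this gives
$$1/U_\tau\le\Psi_\tau\le1/Y+O(\sqrt\eta)<2/Y .$$

*Condition (R2).* By (6), the total change in $z-y$ is at most $C\eta^2N\le2CK_2/Y$. This is at most $1$ once $Y_0$ is large.

*Condition (R3).* Fix $j$ and $t<\tau$. If $|p_j|<1/2$, Step 1 gives $|p_j'|\le3/4$. Otherwise suppose $p_j\ge1/2$; the negative case is the same with signs reversed. Put $q=a\langle\varphi,\alpha\rangle$.

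Every local iterate $\tilde b_j$ is at least $3/(8\sqrt y)$. Since $\theta_j\partial_j\mathcal L_i\ge-1$, a local step increases $\tilde b_j$ by at most $\eta/\tilde b_j$. Hence $\sqrt y\,\Delta b_j\le C\eta y$.

On $\mathcal M$, we have $|q\tilde b_j|\ge3\sqrt z/160$. For large $Y_0$, every $\tanh(q\tilde b_j)$ then has the sign of $q$ and magnitude at least $3/4$. The $j$-th coordinate of $m(\alpha)$ has magnitude at most $1/2$. So on $\mathcal M$,
$$\sqrt y\,\Delta b_j\le-\tfrac14I\rho_j\eta|q|\sqrt y\le-c\eta y\sqrt Y .$$
Replacing $y$ by $y'$ increases $|p_j|$ by at most $C\eta$, by (6). For large $Y_0$, there is therefore a constant $C_2$ such that
$$\Delta|p_j|\le C_2\eta y\,(1-9\cdot\mathbf 1_{\mathcal M}).$$
Let $\nu=\eta^{-1/4}$ and $s=\nu C_2\eta y=O(\eta^{1/12})$. Then
$$\mathbb E\exp(\nu\Delta|p_j|)\le\tfrac34\exp(s)+\tfrac14\exp(-8s)\le1 .$$
Combining the two cases gives $\mathbb E\exp(\nu|p_{j,\tau}|)\le1+N\exp(3\nu/4)$. By Markov's inequality, (R3) fails at $\tau$ with probability at most $3(N+1)\exp(-\nu/4)$, which tends to zero.

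**Step 4: hot rounds carry a large total step.** Let $\Lambda=\sum_{t\text{ hot}}\lambda_t$. We show that $\Lambda\ge cN$ on the events above.

Suppose $\tau=N$, and let $n_{\rm hot}$ be the number of hot rounds. By (8),
$$0\le\Psi_N\le2/Y-c_1\eta^2N+(c_1+C_1)\eta^2n_{\rm hot}.$$
The choice of $K_2$ gives $2/Y\le c_1\eta^2N/2$. So $n_{\rm hot}\ge cN$, and $\Lambda\ge\lambda_0n_{\rm hot}\ge cN$.

Suppose $\tau<N$. Then (R4) fails at $\tau$. Since $\Delta y\le C\eta$, at least $c\bar y/\eta$ earlier rounds have $y\ge\bar y/2$. Each has $\lambda\ge\eta\bar y^2/8>\lambda_0$. Thus $\Lambda\ge c\bar y^3\ge c\eta^{-2}\ge cN$.

**Step 5: hot rounds produce error.** Let $J_t$ be the indicator of $\|wS_1\|\ge c_0$ in round $t$. By Lemma 4, $\mathbb E_tJ_t\ge c_0$. Before $\tau$ we have $\lambda_t\le C\eta^{-1/3}$. So the martingale sum $\sum_{t\text{ hot}}\lambda_t(J_t-\mathbb E_tJ_t)$ has second moment at most $CN\eta^{-2/3}=o(N^2)$. By Chebyshev's inequality and Step 4, with probability tending to one,
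$$\sum_{t\text{ hot}}\lambda_tJ_t\ge cN.\tag9$$

Let $d_t=\|v_t-v^*(u_t)\|$. In a hot round with $J_t=1$, (5) and the Lipschitz continuity of $v^*$ give
$$d_t+d_{t+1}\ge c_0\lambda_t-C\eta\ge c_0\lambda_t/2 .$$
So some $t'\in\{t,t+1\}$ has $d_{t'}\ge c_0\lambda_t/4\ge c_0\lambda_0/4$. By Step 1, $y_{t'}z_{t'}\ge y_tz_t/2$. Lemma 3 now yields
$$F(\Theta_{t'})-F^*\ge c\lambda_t,\qquad\|\nabla F(\Theta_{t'})\|^2\ge y_{t'}z_{t'}\|e_{t'}\|^2\ge c\lambda_t/\eta .$$
Each $t'$ is used at most twice. Summing and applying (9) proves both bounds. When $\eta=\sqrt{\kappa/T}$ with $\kappa\ge2K_2/Y$, we have $K_2T/(\kappa Y)\le N<T$ for large $T$, which gives the last statement. □

### A.5 PROOF OF THEOREM 2

Let $Q$ be a constant chosen below, and take $\eta$ small in terms of $Q$. Let $\tau$ be the smaller of $T$ and the first time $\max(x,y,z)>Q$. In this proof $\nabla$ acts on the trained factors, and $I=1$ in case (c). Write $F_t=F(\Theta_t)$.

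**Descent.** For $t<\tau$, the update before any rescaling is $-\eta I\nabla\mathcal L_\alpha(\theta(\alpha))+O_Q(\eta^2)$. Rescaling preserves $F$. Hence
$$\Delta F_t\le-\eta I\|\nabla F_t\|^2+X_t+C_Q\eta^2,\qquad\mathbb E_tX_t=0,\qquad|X_t|\le C_Q\eta\|\nabla F_t\| .$$
Put $\chi=I/(C_Q^2\eta)$. By Hoeffding's lemma, for each starting time $s$, the process
$$\exp\Big(\chi\sum_{s\le l<t\wedge\tau}\big(X_l-\tfrac{\eta I}2\|\nabla F_l\|^2\big)\Big)$$
is a supermartingale in $t$. Apply Ville's maximal inequality and a union bound over $s$. With probability at least $1-T\exp(-\chi)$,
$$F_t-F_s\le1-\sum_{l=s}^{t-1}\Big(\tfrac{\eta I}2\|\nabla F_l\|^2-C_Q\eta^2\Big)\qquad\text{for all }s\le t\le\tau.\tag{10}$$
We work on this event.

**The product of the factors stays bounded.** The function $F$ is convex in $b$ and equals $F_0$ at $b=0$. If $l<\tau$ and $F_l>F_0+1$, then $\langle b,\nabla_bF_l\rangle>1$. So $\|\nabla F_l\|^2\ge1/Q$, and the corresponding summand in (10) is positive.

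One round changes $F$ by at most $1$. Applying (10) from the start of each excursion above $F_0+1$ gives $F_t\le F_0+3$ for $t\le\tau$. By Lemma 3, $xyz=\|v\|^2\le R_0$ for an absolute constant $R_0\ge1$. In particular, $\min(x,y,z)\le R_0$.

**Each factor stays bounded.** We show that $\max(x,y,z)\le Q$ at time $\tau$, so that $\tau=T$.

(a) Take $Q=4Y$ and $Y_0\ge R_0$. Initially $|U|+|z-y|\le2Y$. By Lemma 1, this quantity grows in total by at most $C\eta^2Y^2T\le CK_1Y$. This is at most $Y$ for small $K_1$. Hence $\max(x,y,z)\le R_0+3Y\le Q$.

(b) Here $z\in[Y,2Y]$ is constant, so $xy\le R_0$ and $x+y\le|U|+2R_0$. Also $x'\le x+1$. The bound on $\Delta U$ in Lemma 1 uses only the first two phases, and gives $|\Delta U|\le CY\eta^2(|U|+R_0)$. Hence $|U|\le(Y+R_0)\exp(CY\kappa)$. This does not depend on $Q$, so a large $Q$ suffices.

(c) Each of $x,y,z$ changes by $-2\eta h(\theta)$ plus $\eta^2$ times the squared norm of its factor's gradient. That squared norm is at most $C$ times the product of the other two. Let $q_1,q_2$ be any two of $x,y,z$. The difference $q_1-q_2$ changes by at most $1$ per round. When it is at least $1$, we have $q_1\ge1$, so it grows by at most $CR_0\eta^2$. Therefore $q_1-q_2\le2Y+CR_0\kappa$, and $Q=R_0+2Y+CR_0\kappa$ suffices.

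(d) For small $\eta$, both $\varphi'$ and $a'$ are nonzero, so rescaling is defined. After it, $y,z\in[Y,2Y]$ and $x\le R_0$. Take $Q=2Y$.

Now apply (10) with $s=0$ and $t=T$, and use $F_T\ge0$. This proves the bound. In case (b), the identity $a\,\partial_aF=\langle b,\nabla_bF\rangle$ extends it to the full gradient. □

### A.6 PROOF OF THEOREM 3

A *layer of weight* $\omega\in(0,1]$ has its own weights and adapter, and adds $\omega$ times (1) to each client's loss. All layers share $\alpha$ and start from the same fixed point satisfying Assumption 2 with $Y=Y_0$.

A layer of weight $\omega$ follows the one-layer process with learning rate $\eta\omega$. It contributes $\omega^2$ times that process's squared gradient. Layers of equal weight evolve identically.

**Construction.** Let $\eta_*=\sqrt{2K_2/(Y_0T)}$ and $\omega_0=c_3/\sqrt T$, for a small constant $c_3$. We use:

- $\lceil D/\omega_0\rceil$ layers of weight $\omega_0$;
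- $\lceil1/(\omega^2\sqrt T)\rceil$ layers of weight $\omega$, for each $\omega=2^{-j}\in[\eta_*,1]$.

The first group has $\sum\omega\le2D$ and $\sum\omega^2\le2c_3$. The second has $\sum\omega^2\le\sum\omega\le2+2/(\eta_*\sqrt T)\le C$. Assumption 1 therefore holds with constants $(1,C,CD)$.

**Lower bound for $\eta\le\eta_*$.** At the initial point, the first two coordinates of $e$ equal $-\varepsilon\sigma n\ne0$, in the notation of A.3. So the one-layer gradient has norm at least $c$ in a fixed ball around this point. While inside the ball, a layer of weight $\omega_0$ moves by at most $C\eta_*\omega_0$ per round. Its total movement is at most $Cc_3$, so it stays in the ball when $c_3$ is small. The first group thus gives $\mathcal G_T\ge cD\omega_0\ge cD/\sqrt T$.

**Lower bound for $\eta_*<\eta\le1$.** Choose $\omega=2^{-j}$ with $\eta\omega\in[\eta_*,2\eta_*)$. This weight lies in $[\eta_*,1]$. Theorem 1 applies with learning rate $\eta\omega$ and $T/8\le N<T$. With probability $1-o(1)$,
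$$\mathcal G_T\ge\frac1{\sqrt T}\cdot\frac{\delta}{16\eta_*}\ge c\ge\frac{cD}{\sqrt T}.$$

**Upper bounds.** Apply Theorem 2(a) for claim 2, and Theorem 2(d) for claim 3, to each of the $O(\log T)$ distinct weights. In both cases $\eta\le T^{-1/4}$ for large $T$, so the total failure probability is $o(1)$. Summing over layers,
$$\mathcal G_T\le C\sum\omega^2\Big(\frac1{\eta\omega T}+\eta\omega\Big)\le C\Big(\frac D{\eta T}+\eta\Big).$$
Substituting the two learning rates completes the proof. □
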